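# Is the Curse of Width Real in Federated Adversarial Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterization has been proposed as a way to smooth the loss in Federated Adversarial Learning (FAL), at the price of a generalization bound that grows with the network width. We ask whether the generalization gap itself grows. For shallow networks of width $s$ with a smooth activation and an arbitrary initialization, trained on $N$ samples against $\ell_2$ attacks, it does. At a fixed small attack strength and a fixed total step size, the worst-case gap is $\tilde\Theta(\min\{1,s^{1/4}/\sqrt N\})$. The upper bound is dimension-free and allows any number of local steps and data-dependent aggregation weights. The lower bound holds for the output of Vanilla FAL after two rounds with identically distributed clients. In its proof, the initial network verifies a probabilistically checkable proof, so that one attack writes information about the sample into the weights and a later attack reads it back. We also show that random output signs or a symmetric initialization reduce the dependence on width to logarithmic factors.

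## 1 Introduction

In Federated Adversarial Learning (FAL), $m$ clients with $n$ samples each run adversarial training locally, and a server combines their models. *Vanilla FAL (VFAL)* averages the models uniformly (Zizzo et al. 2020). *Slack FAL (SFAL)* favors the clients with small losses (Zhu et al. 2023). The adversarial loss is not smooth, which makes the generalization of both algorithms difficult to analyze.

Ding et al. (2024) compare three remedies. One of them, *Over-Parameterized Smoothness Approximation (OPSA)*, uses a shallow network of large width $s$. For $T$ rounds and attack strength $\rho$, their bound contains the term
$$\frac{T(\rho^2\sqrt s+1)D_{\max}}{mn},$$
where $D_{\max}\le1$ measures heterogeneity. They interpret the factor $\rho^2\sqrt s$ as a curse of width.

An upper bound cannot establish such a curse, and there is reason to doubt it. Without attacks, width improves the stability guarantees for the same network (Richards and Kuzborskij 2021; Lei, Jin, and Ying 2022). With attacks, the distance traveled by the weights is still bounded independently of $s$. We therefore ask: ***Can width alone make FAL overfit, and at what rate?***

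Write $N=mn$, and let $B$ be the sum of the step sizes. Our contributions are as follows.

(1) We prove a dimension-free upper bound whose width term is $\rho^2\sqrt{B\sqrt s/N}$. It covers both VFAL and SFAL.

(2) We show that two rounds of VFAL attain this term up to logarithms. For fixed $\rho$ and $B$, about $\sqrt s$ samples are thus necessary and sufficient for a small gap. The curse is real, but it needs no heterogeneity, and the $1/N$ rate stated for OPSA does not hold.

(3) We show that the curse comes from the initialization. Random output signs or a symmetric initialization remove it.

## 2 Related Work

Stability bounds for adversarial training (Xing, Song, and Cheng 2021; Xiao et al. 2022a) contain a non-smoothness term that does not decrease with the sample size. This is also true of the bound for plain adversarial training by Zhang, Wang, and Arora (2024), who study wide shallow networks with smooth activations and arbitrary initialization. Covering bounds pay a factor of at least $\sqrt s$ or $\sqrt d$, where $d$ is the input dimension (Awasthi, Frank, and Mohri 2020; Xiao et al. 2022b; Mustafa, Lei, and Kloft 2022), or depend on entrywise $\ell_1$ norms (Xiao et al. 2024). Wu et al. (2021) and Hassani and Javanmard (2024) study how width harms perturbation stability and adversarial risk. These quantities differ from the gap between training and test risk considered here.

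Our lower bound builds on two earlier ideas. Magen and Shamir (2023) show that a non-zero initialization can destroy size-independent uniform convergence when an arbitrary Lipschitz function is applied to a linear layer. In stochastic convex optimization, Feldman (2016) uses codes to defeat uniform convergence, and later constructions use non-smoothness to make gradient descent record its sample (Amir, Koren, and Livni 2021; Schliserman, Sherman, and Koren 2024; Livni 2024). These works design the loss freely. We must use the squared loss of a smooth network, so the attack has to do the encoding and decoding. Short probabilistically checkable proofs (PCPs) allow this at nearly optimal width.

## 3 Preliminaries

### 3.1 Federated Adversarial Learning

As in OPSA, the network is
$$f_W(x)=\sum_{\tau=1}^s\mu_\tau\varphi(\langle w_\tau,x\rangle),\qquad W=(w_1,\dots,w_s)\in\mathbb R^{d\times s},$$
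with fixed $\mu_\tau\in\{\pm1/\sqrt s\}$. For $z=(x,y)$ and $0<\rho\le1$, the adversarial loss is
$$\ell_\rho(W,z)=\max_{\|\delta\|\le\rho}\tfrac12\big(f_W(x+\delta)-y\big)^2 .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm.

An *attack* is any rule that assigns a maximizer $\delta$ to each pair $(W,z)$. With $\tilde x=x+\delta$, the training gradient is
$$G=(f_W(\tilde x)-y)\,\tilde x\,\psi_W(\tilde x)^\top,\qquad \psi_W(x)=\big(\mu_\tau\varphi'(\langle w_\tau,x\rangle)\big)_{\tau\le s}.\tag{1}$$

Client $i$ holds $n$ samples from $P_i$, and all samples are independent. A *FAL algorithm* starts from a matrix $W_0$ that does not depend on the samples. In round $t$, each client starts from the global model and takes $K$ steps of a prescribed size $\eta_t$. Each step averages (1) over a batch of that client's data. The server then takes a convex combination of the local models, with weights that may depend on the data. VFAL uses uniform weights. The *total step size* is $B=K\sum_{t<T}\eta_t$.

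### 3.2 Generalization

Let $R(W)=\frac1m\sum_i\mathbb E_{z\sim P_i}\ell_\rho(W,z)$, and let $R_{\mathcal S}$ be the average of $\ell_\rho$ over the $N$ training samples. We study
$$\varepsilon_{gen}=\mathbb E\big[R(W_T)-R_{\mathcal S}(W_T)\big].$$

**Assumption 1 (Activation).** The derivative $\varphi'$ is bounded by $C_0$ and is $C_0$-Lipschitz.

**Assumption 2 (Boundedness).** All inputs and all columns of $W_0$ have norm at most $C_0$. Moreover, $\ell_\rho(W,z)\le C_0$ for every $z$ in the support of some $P_i$ and every local or global iterate $W$, including $W_0$.

These are versions of the OPSA assumptions. We apply the weight bound column by column, as the proofs of Ding et al. do. The notation $\tilde{\mathcal O}$ hides constants depending on $C_0$ and powers of $\Lambda=\log(4Ns(1+B))$.

## 4 Arbitrary Initialization

### 4.1 Upper Bound

**Theorem 1.** *Under Assumptions 1–2, every FAL algorithm satisfies*
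$$|\varepsilon_{gen}|\le\tilde{\mathcal O}\left(\rho^2\sqrt{\frac{B\sqrt s}{N}}+(1+B)^{5/3}\min\Big\{\frac1{N^{1/3}},\frac{s^{1/4}}{\sqrt N}\Big\}\right).$$

**Remark 1.** The first term comes from a count of parameters. At accuracy $\epsilon$, the initial network is nonlinear on an attack ball in only about $\rho^2\sqrt s/\epsilon$ directions. The part of $W_T-W_0$ contributed by the perturbations has effective rank about $\rho^2B/\epsilon$. The product is $\rho^4B\sqrt s/\epsilon^2$. The factor $\rho^2\sqrt s$ of Ding et al. therefore measures the effective dimension of the attack.

### 4.2 Lower Bound

Define $\varphi_0$ by $\varphi_0(0)=0$ and $\varphi_0'(t)=\max\{0,\min\{1+t,1,2-t\}\}$. This function is bounded. On $[-1,1]$ it equals $t+\frac12\min\{t,0\}^2$, a quadratic version of the ELU activation. For $\nu>0$, let $\varphi_\nu$ be its convolution with a smooth probability density supported on $[-\nu,\nu]$.

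**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $s,N\ge C$, $0<\rho\le c$ and $s^{-1/2}\le\eta\le1$. Let $\varphi=\varphi_\nu$ with $0\le\nu\le c\eta\rho^2/\sqrt{sN}$. There are a dimension $d$, output weights $\mu$, an initialization $W_0$ and a distribution $P_1=\dots=P_m$ for which VFAL with $T=2$, $K=1$, full local batches and step size $\eta$ satisfies Assumptions 1–2 with $C_0=2$, and*
$$\varepsilon_{gen}\ge c\rho^2\min\left\{\eta,\ \sqrt{\frac{\eta\sqrt s}{N\log^Cs}}\right\}.$$
*This holds for every attack.*

**Remark 2.** Here $B=2\eta$. For $s\le\eta^2N^2$, Theorem 2 matches the first term of Theorem 1 in each of $s$, $N$, $\rho$ and $B$, up to logarithms. For fixed $\rho\le c$ and $B\le2$, the worst-case gap is
$$\tilde\Theta\big(\min\{1,\ s^{1/4}/\sqrt N\}\big).$$
It reaches a constant at width $\tilde{\mathcal O}(N^2)$. Without the attack, the same two rounds have gap $\mathcal O(1/N)$ at every width. This follows from the argument of Hardt, Recht, and Singer (2016), since the loss is then $\mathcal O(1)$-Lipschitz and $\mathcal O(1)$-smooth near $W_0$.

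**Remark 3.** Take $n=1$, so that a full batch is a single-sample step, and take $\nu>0$, so that $\varphi$ is twice differentiable. Fix a small $\eta$ and a large $s$. Theorem 4 of Ding et al. then states a gap of $\mathcal O(1/N)$, whereas Theorem 2 gives $\Omega(1/\sqrt N)$. Their Hessian estimate holds for a fixed adversarial example. It does not pass to the maximum over examples, at any width.

**Remark 4.** The construction has three stages. Round one leaves a faint trace of the sampling error in the weights. In round two, the attack can profit from this trace only by also writing down a codeword for its signs, which the gradient step copies into the weights. When the final loss is evaluated, the attack on input $j$ gains more if it can prove that the $j$-th encoded sign is positive. The initial network checks all these proofs, and width $s$ suffices for about $\sqrt s/\eta$ signs.

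## 5 Random and Symmetric Initialization

**Theorem 3.** *Suppose that either*

1. *$f_{W_0}\equiv0$, as when the neurons come in identical pairs with opposite output signs; or*
2. *the signs of the $\mu_\tau$ are independent, uniform and independent of $W_0$.*

*Then, with probability at least $0.99$ over the signs in case 2, all distributions and FAL algorithms that satisfy Assumptions 1–2 have*
$$|\varepsilon_{gen}|\le\tilde{\mathcal O}\big((1+B)^{5/3}N^{-1/3}\big).$$

**Remark 5.** Limiting the width is therefore unnecessary when one can choose the initialization. Width matters for guarantees that must cover any starting point, such as a supplied pre-trained model.

| Initialization | Upper bound | Lower bound |
|---|---|---|
| Arbitrary | $\tilde{\mathcal O}(s^{1/4}/\sqrt N)$ | $\tilde\Omega(\min\{1,s^{1/4}/\sqrt N\})$ |
| Symmetric or random signs | $\tilde{\mathcal O}(N^{-1/3})$ | not determined here |

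*Table 1: Main results for fixed $\rho$ and $B$.*

## 6 Conclusion

In over-parameterized FAL, the worst-case generalization gap grows as the fourth root of the width. This happens even for identical clients, and a suitable initialization prevents it. Our lower bound uses exact attacks, a designed initialization, bounded total step size and an activation whose second derivative changes abruptly. We have not determined the rates for gradient-based attacks, for analytic activations or for large $B$.

## A Useful Lemmas

For a bounded set $\mathcal X$ and a standard Gaussian vector $g$, let $\omega(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}|\langle g,x\rangle|$. A *$k$-row sketch* is a matrix with $k$ rows and independent $\mathcal N(0,1/k)$ entries. Lemmas 1 and 2 collect standard facts (Ledoux and Talagrand 1991; Vershynin 2018).

**Lemma 1.**

(a) We have $\sup_{\mathcal X}\|x\|\le C\omega(\mathcal X)$ and $\omega(\bigcup_{i\le M}\mathcal X_i)\le C\sqrt{\log 2M}\max_i\omega(\mathcal X_i)$.

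(b) (Sudakov–Fernique) If $h$ is 1-Lipschitz and $x_0\in\mathcal X$, then $\omega(h(\mathcal X))\le\|h(x_0)\|+2\omega(\mathcal X)$.

(c) (Matrix deviation) For a $k$-row sketch $\Gamma$, each of the following holds with probability at least $0.99$:
$$\sup_{\mathcal X}\big|\|\Gamma x\|-\|x\|\big|\le\frac{C\omega(\mathcal X)}{\sqrt k},\qquad \sup_{\mathcal X\times\mathcal Y}\big|\langle\Gamma x,\Gamma y\rangle-\langle x,y\rangle\big|\le\frac{C\omega(\mathcal X)\omega(\mathcal Y)}{\sqrt k}.$$

The second inequality in (c) follows from the first by normalizing both sets to $\omega=1$ and polarizing.

**Lemma 2.**

(a) (Maurey) A convex combination of vectors of Euclidean norm at most $b$ is within $b/\sqrt k$ of an average of $k$ of them.

(b) The $a\times a'$ matrices of nuclear norm at most $b$ have an operator-norm $\epsilon$-cover of log-size at most $C(a+a')\frac b\epsilon\log(2+\frac b\epsilon)$.

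(c) (Dual Sudakov) For any seminorm $|\cdot|$, the Euclidean unit ball has a $t$-cover of log-size at most $C(\mathbb E|g|/t)^2$.

(d) (Dudley) Let $\mathcal F\subset\mathbb R^M$ lie in the centered ball of radius $b$ for the norm $\|\cdot\|/\sqrt M$, with covering numbers $\mathcal N(t)$. For independent uniform signs $\sigma_i$ and $0<t_0\le b$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1M\sum_i\sigma_if_i\Big|\le Ct_0+\frac C{\sqrt M}\int_{t_0}^b\sqrt{1+\log\mathcal N(t)}\,dt.$$

For (b), discard the singular values below $\epsilon/2$ and cover the two factors of the remaining matrix, whose rank is at most $2b/\epsilon$.

**Lemma 3 (Spielman 1996).** There are absolute constants $C$ and $\Delta\in(0,1]$ such that, for each $r$, some map $\mathrm{Enc}:\{\pm1\}^r\to\{\pm1\}^{r'}$ with $r\le r'\le Cr$ has a Boolean circuit of size at most $Cr$, and the unit vectors $c_v=\mathrm{Enc}(v)/\sqrt{r'}$ satisfy $\langle c_v,c_{v'}\rangle\le1-\Delta$ for $v\ne v'$.

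**Lemma 4 (Short assignment testers; Dinur 2007, building on Ben-Sasson and Sudan 2008).** There are absolute constants $q,c,C>0$ with the following property. Let a Boolean circuit of size $S\ge k$ accept a nonempty set $\mathcal C\subset\{\pm1\}^k$. Then there is a CNF formula over the $k$ inputs and auxiliary variables, with $M\le CS\log^C(2S)$ clauses of at most $q$ literals each, such that:

- every element of $\mathcal C$ extends to a satisfying assignment;
- an assignment whose input part has relative Hamming distance $\vartheta$ from $\mathcal C$ violates at least $c\vartheta M$ clauses.

Dinur states this for constraints over a constant-size alphabet. Writing the symbols in binary and each constraint as a CNF gives the form above.

## B Generalization Analysis for Arbitrary Initialization

In this section, $C$, $\lesssim$ and $O(\cdot)$ involve constants depending only on $C_0$. Put $\kappa=1+B$, $f_0=f_{W_0}$ and $\psi=\psi_{W_0}$, so that $\nabla f_0=W_0\psi$. We always take $\epsilon\in[1/N,1]$. Assumption 1 gives
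$$|f_W(x)-f_{W'}(x)|\lesssim\|(W-W')^\top x\|,\qquad\|\psi(x)-\psi(x')\|\lesssim\|W_0^\top(x-x')\|/\sqrt s,\tag{2}$$
$$|f_{W_0+U}(x)-f_0(x)-\langle x,U\psi(x)\rangle|\lesssim\|U^\top x\|^2/\sqrt s.\tag{3}$$

Let $z_1,\dots,z_{2N}$ consist of the training sample and an independent copy. Let $\mathcal U$ be the set of finite sums
$$U=\sum_l\lambda_l(x_{i_l}+\delta_l)q_l^\top,\qquad\lambda_l\ge0,\quad\sum_l\lambda_l=B,\quad\|\delta_l\|\le\rho,\quad\|q_l\|\le C_0\sqrt{2C_0}.$$
Every such matrix has $\|U\|_*\lesssim B$. Define
$$g_U(i)=\max_{\|\delta\|\le\rho}|f_{W_0+U}(x_i+\delta)-y_i|.$$
Let $\mathcal H(\epsilon)$ be the log covering number of $\{g_U:U\in\mathcal U\}$ for the norm $\|\cdot\|/\sqrt{2N}$.

**Lemma 5.** For any sufficiently large constant $C$ and any $\epsilon_0\in[1/N,1]$,
$$|\varepsilon_{gen}|\lesssim\epsilon_0+N^{-1/2}\,\mathbb E\int_{\epsilon_0}^1\sqrt{1+\mathcal H(C\epsilon)}\,d\epsilon.$$

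*Proof.* By (1) and Assumption 2, $U=W_T-W_0$ lies in $\mathcal U$, and $\ell_\rho(W_T,z_i)=\min\{g_U(i)^2/2,C_0\}$. This is a bounded Lipschitz function of $g_U(i)$. The set $\mathcal U$ is unchanged when a training point is swapped with its copy. Hence symmetrization applies, and Lemma 2(d) gives the claim. ∎

We use different covers at fine and coarse scales.

**Lemma 6.** $\mathcal H(C\epsilon)\lesssim\Lambda\,(s\kappa/\epsilon+\kappa^2/\epsilon^2)$.

*Proof.* Let $\Pi$ project onto the range of $W_0$, and let $Z$ be obtained by stacking $W_0+\Pi U$ on $M=(U^\top\Pi^\perp U)^{1/2}$. For $W=W_0+U$ we have $Z^\top Z=W^\top W$, so $Z^\top$ and $W^\top$ map balls of radius $\rho$ to the same ellipsoid. Therefore
$$g_U(i)=\max_{\|\zeta\|\le\rho}\Big|\sum_\tau\mu_\tau\varphi\big((W_0^\top x_i+U^\top x_i+Z^\top\zeta)_\tau\big)-y_i\Big|.$$
This is $C$-Lipschitz in $U^\top x_i$, and in $Z$ for the operator norm. Both $\Pi U$ and $M$ are effectively of size at most $s\times s$ and have nuclear norm $O(B)$. By Lemma 2(b), covering them costs $O(\Lambda s\kappa/\epsilon)$.

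It remains to cover $XU$ in Frobenius norm, where $X$ has rows $x_i^\top/\sqrt{2N}$. We follow Bartlett, Foster, and Telgarsky (2017). Up to operator-norm error $O(\epsilon)$, write $U=\sum_a\sigma_ap_aq_a^\top$ with $O(\kappa/\epsilon)$ terms, $\sum_a\sigma_a\lesssim B$, unit vectors $p_a$, and $q_a$ in an $(\epsilon/\kappa)$-net of the unit sphere of $\mathbb R^s$. Choosing the $q_a$ costs $O(\Lambda s\kappa/\epsilon)$.

Write $X=\sum_{l\le2N}\xi_le_l^\top$ with orthonormal $e_l$. Then $XU$ is approximated by a combination of the $O(N\kappa/\epsilon)$ unit matrices $\xi_lq_a^\top/\|\xi_l\|$, whose coefficients have absolute sum
$$\sum_{a,l}\sigma_a|\langle e_l,p_a\rangle|\,\|\xi_l\|\lesssim B\|X\|_F\lesssim B.$$
Lemma 2(a) covers these combinations at cost $O(\Lambda\kappa^2/\epsilon^2)$. ∎

For an integer $r\ge1$, now let $\Pi$ project onto the top $\min\{r,\operatorname{rank}W_0\}$ left singular vectors of $W_0$. Then
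$$\|\Pi^\perp W_0\|\le\|W_0\|_F/\sqrt r\lesssim\sqrt{s/r}.\tag{4}$$
With $i\le2N$ and $\|\delta\|\le\rho$, define
$$\alpha_r=\sup_{i,\delta}\big|f_0(x_i+\delta)-f_0(x_i+\Pi\delta)-\langle\nabla f_0(x_i+\Pi\delta),\Pi^\perp\delta\rangle\big|,$$
$$\mathcal V_r=\{\Pi^\perp\nabla f_0(x_i+\Pi\delta)\}_{i,\delta},\qquad\chi_r=\alpha_r+\rho\,\omega(\mathcal V_r)/\sqrt r.$$

**Lemma 7.** Let $\epsilon\ge\kappa^2/\sqrt s$ and $k=\lceil\kappa^2\Lambda/\epsilon^2\rceil$. If $r\ge k$ and $\chi_r\lesssim\epsilon$, then
$$\mathcal H(C\epsilon)\lesssim\Lambda\,(\kappa k+\rho^2Br)/\epsilon.$$

*Proof.* **Step 1: splitting the update.** Write $U=U^1+U^2$, where $U^1=\sum_l\lambda_lx_{i_l}q_l^\top$ and $U^2=\sum_l\lambda_l\delta_lq_l^\top$. By Lemma 2(a) and (2), we may assume, at error $O(\epsilon)$, that the range of $U^1$ lies in the span $F$ of $k$ inputs. There are at most $(2N)^k$ such spans. Fix one. It suffices to cover the functions $g_{U^1+U^2}$ with
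$$\operatorname{range}U^1\subset F,\qquad\|U^1\|_*\lesssim B,\qquad\|U^2\|_*\lesssim\rho B.$$

**Step 2: maximizing over $\Pi^\perp\delta$.** Put $\zeta=\Pi\delta$ and $\bar x=x_i+\zeta$. By (2) and (4), $\|\psi(x_i+\delta)-\psi(\bar x)\|\lesssim r^{-1/2}$. Together with (3) and $\alpha_r\lesssim\epsilon$, this makes $f_{W_0+U}(x_i+\delta)$ affine in $\Pi^\perp\delta$ up to $O(\epsilon)$. Writing $a=U\psi(\bar x)$ and $v=\Pi^\perp\nabla f_0(\bar x)$, we obtain
$$g_U(i)=\max_\zeta\Big\{\big|f_0(\bar x)-y_i+\langle x_i,a\rangle+\langle\zeta,\Pi a\rangle\big|+\sqrt{\rho^2-\|\zeta\|^2}\,\|v+\Pi^\perp a\|\Big\}+O(\epsilon).\tag{5}$$
The maximum is over $\zeta\in\operatorname{range}\Pi$ with $\|\zeta\|\le\rho$.

**Step 3: sketching.** Draw independent sketches $\Gamma_0\in\mathbb R^{k\times s}$, $\Gamma_1\in\mathbb R^{k\times d}$ and $\Gamma_2\in\mathbb R^{r\times d}$. Let $Da=(\Pi a,\Gamma_2\Pi^\perp a)$, which takes values in a space of dimension at most $2r$. Put
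$$M_1=\Gamma_1U\Gamma_0^\top,\qquad M_2=U^1\Gamma_0^\top,\qquad M_3=DU^2\Gamma_0^\top.$$
The set $\Psi=\{\psi(x):\|x\|\le C_0+1\}$ has $\omega(\Psi)\lesssim1$, by (2) and Lemma 1(b). Let $\mathcal Y=U\Gamma_0^\top\Gamma_0\Psi$. For each fixed $(U^1,U^2)$, the following all hold with probability at least $1/2$.

1. For all $h\in\Psi$, $\|Uh-U\Gamma_0^\top\Gamma_0h\|\lesssim\epsilon$ and $\|\Gamma_0h\|\lesssim1$. Also $\|U\Gamma_0^\top\|_F\lesssim B$.
2. For all $i$ and $a\in\mathcal Y$, $|\langle\Gamma_1x_i,\Gamma_1a\rangle-\langle x_i,a\rangle|\lesssim\epsilon$ and $\|\Gamma_1x_i\|\lesssim1$.
3. For all $v\in\mathcal V_r$ and $a\in\mathcal Y$, $\rho\big|\|\Gamma_2(v+\Pi^\perp a)\|-\|v+\Pi^\perp a\|\big|\lesssim\epsilon$. Also $\|D|_F\|\lesssim1$.
4. $\|M_1\|_*,\|M_2\|_*\lesssim B$ and $\|M_3\|_*\lesssim\rho B$.

Item 1 follows from Markov's inequality and Lemma 1(c), since the image of the unit ball under $U^\top$ has $\omega\le\|U\|_F$. It implies $\omega(\mathcal Y),\omega(\Pi^\perp\mathcal Y)\lesssim B$. Conditionally on $\Gamma_0$, Lemma 1(c) then gives items 2 and 3, using $\omega(\{x_i\}_i)\lesssim\sqrt\Lambda$, $\chi_r\lesssim\epsilon$ and $\dim F\le r$. Item 4 follows from Markov's inequality, because independent sketches do not increase the expected nuclear norm of a rank-one matrix.

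On this event, put $\xi=\Gamma_0\psi(\bar x)$ and $(a_1,a_2)=(DM_2+M_3)\xi$. At error $O(\epsilon)$, we may make the following replacements in (5):
$$\langle x_i,a\rangle\to\langle\Gamma_1x_i,M_1\xi\rangle,\qquad\Pi a\to a_1,\qquad\|v+\Pi^\perp a\|\to\|\Gamma_2v+a_2\|.$$
The resulting expression depends on $(U^1,U^2)$ only through $M_1,M_2,M_3$. Its Lipschitz constants in their operator norms are $C$, $C$ and $C\rho$.

**Step 4: counting.** Consider any finite family of functions $g_U$ that is $C'\epsilon$-separated in the maximum norm, with $C'$ large. For some realization of the sketches, items 1–4 hold for at least half of the family. Cover $M_1,M_2$ at scale $\epsilon$ and $M_3$ at scale $\epsilon/\rho$. By Step 3, distinct members of this half lie in distinct cells. By Lemma 2(b), the logarithm of the number of cells is $O(\Lambda(Bk+\rho^2Br)/\epsilon)$. This bounds the packing number, and hence the covering number. Adding $k\log 2N$ for the choice of $F$ finishes the proof. ∎

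**Proof of Theorem 1.** Taylor's inequality and (4) give $\alpha_r\lesssim\rho^2\sqrt s/r$. Take $\delta$ of length $\rho$ along $\Pi^\perp\nabla f_0(x_i)$. The bounded loss at $W_0$ then gives
$$\rho\|\Pi^\perp\nabla f_0(x_i)\|\lesssim1+\alpha_r.$$
By (2) and (4), $\Pi^\perp\nabla f_0(x_i+\zeta)$ is a $C/\sqrt r$-Lipschitz function of $W_0^\top\zeta$. The latter ranges over a set with $\omega\lesssim\rho\sqrt s$. Lemma 1(a,b) now yields
$$\chi_r\lesssim\sqrt\Lambda\,\big(r^{-1/2}+\rho^2\sqrt s/r\big).$$

If $\epsilon\ge\kappa^2/\sqrt s$, apply Lemma 7 with $r=k+\lceil\rho^2\sqrt{s\Lambda}/\epsilon\rceil$. Otherwise apply Lemma 6 and use $s\kappa/\epsilon\le\kappa^3\sqrt s/\epsilon^2$. In both cases,
$$\mathcal H(C\epsilon)\lesssim\frac{\Lambda^2}{\epsilon^2}\Big(\rho^4B\sqrt s+\kappa^3\min\{\sqrt s,\kappa^2/\epsilon\}\Big).$$
Apply Lemma 5 with $\epsilon_0=1/N$ for the first branch of the minimum, and with $\epsilon_0=\min\{1,\kappa^{5/3}N^{-1/3}\}$ for the second. The smaller of the two bounds proves the theorem. ∎

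## C Lower Bound Analysis for VFAL

Fix a small absolute constant $\iota>0$ and put $A=1/\iota$. In this section, $C$ and the constants in $O(\cdot)$ are absolute and independent of $\iota$, while $C_\iota$ and $c_\iota$ may depend on it. Write $t_+=\max\{t,0\}$.

Let $r$ be a power of two and use the code of Lemma 3. Write vectors of $\mathbb R^r\times\mathbb R^{r'}$ as $u=(u^X,u^Y)$. Let $\mathcal K$ be the union of the rays $\{tu:t\ge0\}$ generated by

- the *write vectors* $(v/\sqrt r,\ c_v)$, for $v\in\{\pm1\}^r$;
- the *read vectors* $(Ae_j,\ -c_v)$, for $j\in[r]$ and $v\in\{\pm1\}^r$ with $v_j=1$.

**Lemma 8.** There is a function $\Phi(u,\pi)$ of $u\in\mathbb R^{r+r'}$ and an auxiliary vector $\pi$ such that:

(i) $\Phi$ is a sum of at most $Cr\log^C(2r)$ terms $\pm\langle w,\cdot\rangle_+^2$ with $\|w\|\le C_\iota$;

(ii) $\operatorname{dist}(u,\mathcal K)^2\le\Phi(u,\pi)\le C_\iota\|(u,\pi)\|^2$;

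(iii) for every $u\in\mathcal K$ there is $\pi$ with $\|\pi\|\le\iota^3\|u\|$ and $\Phi(u,\pi)=0$.

*Proof.* Let $H$ be the symmetric orthogonal Walsh–Hadamard matrix of order $r$, and let $H_j=\sqrt rHe_j\in\{\pm1\}^r$. With $k=4r+r'$, define
$$\mathcal C=\{(v,v,\mathbf 1,-\mathbf 1,\mathrm{Enc}(v))\}\cup\{(v,-v,H_j,H_j,-\mathrm{Enc}(v)):v_j=1\}\subset\{\pm1\}^k,$$
$$L(\xi^1,\dots,\xi^5)=\Big(\frac{\xi^1+\xi^2+AH(\xi^3+\xi^4)}{2\sqrt r},\ \frac{\xi^5}{\sqrt{r'}}\Big).$$
Then $L$ maps $\mathcal C$ onto the write and read vectors, and $\|L\|\le CA/\sqrt k$. Membership in $\mathcal C$ has a circuit of size $O(r\log 2r)$: read $v$ from the first block, read $j$ from $\log_2r$ entries of the third, recompute both candidate forms, and test $v_j=1$ for the second form.

Take the formula of Lemma 4, with $M$ clauses. Give each variable $a$ the weight
$$\lambda_a=\deg(a)/M+\mathbf 1[a\text{ is an input}]/k,$$
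where $\deg(a)$ counts the clauses containing $a$. Discard variables of weight zero. Note that $\sum_a\lambda_a\le q+1$.

To penalize non-Boolean values, define
$$Q(\xi,t)=t^2/2-\xi^2+2(\xi-t/2)_+^2+2(-\xi-t/2)_+^2.$$
It equals $(|\xi|-t)^2$ if $|\xi|\ge|t|/2$, equals $t^2/2-\xi^2$ if $|\xi|\le t/2$, and equals $3\xi^2+3t^2/2$ if $|\xi|\le-t/2$. Hence
$$\tfrac12(|\xi|-t)^2\le Q(\xi,t)\le3(\xi^2+t^2),\qquad Q(\pm t,t)=0\ \text{ for }t\ge0.$$
For a clause $c$, let $(\sigma_{ca})_{a\in c}$ be its falsifying assignment. For real $t$ and $\xi=(\xi_a)$, with input part $\xi^{in}$, put
$$\Phi_0=\|u-L\xi^{in}\|^2+\sum_a\lambda_aQ(\xi_a,t)+\frac1M\sum_c\Big(\sum_{a\in c}\sigma_{ca}\xi_a-(|c|-2)t\Big)_+^2.$$
Use the coordinates $\pi=\frac{\iota^3}{\sqrt{q+2}}\big(t,(\sqrt{\lambda_a}\xi_a)_a\big)$.

Property (i) for $\Phi_0$ follows from $x^2=x_+^2+(-x)_+^2$, because $\lambda_a\ge1/k$ for inputs and $\lambda_a\ge1/M$ for variables that occur in a clause. The upper bound in (ii) follows from $\Phi_0\le CA^2(\|u\|^2+t^2+\sum_a\lambda_a\xi_a^2)$.

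For (iii), write $u=tL\xi^\circ$ with $\xi^\circ\in\mathcal C$ and $t\ge0$, and let $\xi$ be $t$ times a satisfying extension of $\xi^\circ$. Every term of $\Phi_0$ vanishes, and $\|\pi\|\le\iota^3t\le\iota^3\|u\|$.

For the lower bound in (ii), let $\bar\xi_a=\operatorname{sign}\xi_a\in\{\pm1\}$ and $e_a=\xi_a-t\bar\xi_a$. Then $\sum_a\lambda_ae_a^2\le2\Phi_0$. If $t<0$, then $|\xi_a|\le|e_a|$, so $\|u\|^2\le CA^2\Phi_0$, and $0\in\mathcal K$. If $t\ge0$, each clause violated by $\bar\xi$ satisfies
$$4t^2\le2\Big(\sum_{a\in c}\sigma_{ca}\xi_a-(|c|-2)t\Big)_+^2+2q\sum_{a\in c}e_a^2.$$
Summing over these clauses and applying Lemma 4 gives $\xi^\circ\in\mathcal C$ with $t^2\|\bar\xi^{in}-\xi^\circ\|^2/k\le C\Phi_0$. Hence $\|u-tL\xi^\circ\|^2\le CA^2\Phi_0$. Take $\Phi=CA^2\Phi_0$. ∎

**Proof of Theorem 2.** Put
$$p=\iota^2,\qquad\gamma=\eta/\iota^3,\qquad\sigma=\sqrt{p/N}.$$
Let $r$ be the largest power of two not exceeding $\min\{pN,\ c_\iota\sqrt s/(\eta\log^Cs)\}$. We choose $\iota$ first and the constants of the theorem afterwards. Thus $r$ is as large, and $\rho$ as small, as we need in terms of $\iota$, and $\sqrt s\,\nu\le\iota^2\eta\rho^2\sigma$. We will prove $\varepsilon_{gen}\ge c\eta\rho^2\sigma\sqrt r$, which implies the theorem.

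**Step 1: the data and a reference network.** Inputs have three blocks $(u^X,u^Y,\pi)$, and we pad shorter vectors with zeros. All labels are $-1$. The input is $x_0=0$ with probability $p_0=1-p$. For each $j\in[r]$, it is $x_j=A\rho e_j$ with probability $p_j=p/r$. All attacked inputs have norm at most $2A\rho\le1$.

For $|t|\le1/2$ we have $\varphi_0(-2t)-2\varphi_0(-t)=t_+^2$. By Lemma 8(i) and $\eta\sqrt s\ge1$, the function $-\sqrt s\gamma\Phi$ is a sum of at most $C_\iota\eta\sqrt s\,r\log^C(2r)\le s/3$ terms $\pm\langle w,\cdot\rangle_+^2$ with $\|w\|\le1/2$. Use three neurons for each term and give the remaining neurons zero weights. This defines $\mu$ and a matrix $W^*$ with columns of norm at most 1, such that $|f_{W^*}+\gamma\Phi|\le\sqrt s\,\nu$ on the unit ball.

Let $\|U\|_F\le1$ and $\|x\|\le2A\rho$. All pre-activations are at most $4A\rho$ in absolute value, and $|\varphi'(t)-1|\le|t|+\nu$. So $\|\psi_{W^*+U}(x)-\mu\|\le\iota^2$, where $\|\mu\|=1$. Integrating along the segment from $W^*$ gives
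$$\big|f_{W^*+U}(x)+\gamma\Phi(x)-\langle x,U\mu\rangle\big|\le\iota^2\big(\|x\|\|U\|_F+\eta\rho^2\sigma\big).\tag{6}$$
By Lemma 8(ii), $|f_{W^*+U}(x)|\le\iota^2$ for small $\rho$. Since the labels are $-1$, the attack maximizes $f_{W^*+U}$. The gradient (1) satisfies
$$\|G-\tilde x\mu^\top\|_F\le3\iota^2\|\tilde x\|,\qquad\|G\|_F\le2\|\tilde x\|\le4A\rho.\tag{7}$$

**Step 2: the initialization.** Let $W_0$ maximize
$$R(W)-\frac{\|W-W^*\|_F^2}{2\eta}\qquad\text{over }\|W-W^*\|_F\le1.$$
As $R$ is $4A\rho$-Lipschitz there, $\|W_0-W^*\|_F\le8\eta A\rho$. So $W_0$ is an interior point.

Freeze the perturbations chosen by any attack at $W_0$, and let $G_j$ be the resulting gradient for $x_j$. The frozen objective is a differentiable lower bound on the original objective and agrees with it at $W_0$. It therefore also has a maximum at $W_0$, which gives
$$W_0-\eta\sum_{j=0}^rp_jG_j=W^*.\tag{8}$$
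By (7), all local and global iterates stay within Frobenius distance $O(A\eta\rho)\le1$ of $W^*$. Thus (6) and (7) apply throughout training, and Assumptions 1–2 hold with $C_0=2$.

**Step 3: round one.** Let $\hat p_j$ be the empirical frequency of $x_j$. Put $b_j=\hat p_j-p_j$, $b=(b_1,\dots,b_r)$ and $\beta=\|b\|_1/\sqrt r$. Write $U_t=W_t-W^*$.

By (7), $G_j-G_0=A\rho(e_j\mu^\top+E_j)$ for deterministic matrices with $\|E_j\|_F\le3\iota$. By (8),
$$U_1=-\eta A\rho\,(b\mu^\top+E),\qquad E=\sum_{j\ge1}b_jE_j.$$
Independence gives $\mathbb E\|b\|^2\le\sigma^2$, $\mathbb Eb_0^2\le\sigma^2$ and $\mathbb E\|E\|_F^2\le9\iota^2\sigma^2$.

For $j\ge1$, the variable $Nb_j$ is a centered binomial with variance $V\ge Np/(2r)\ge1/2$ and fourth moment at most $5V^2$. Hölder's inequality gives $\mathbb E|Nb_j|\ge\sqrt{V/5}$, so $\mathbb E\beta\ge\sigma/\sqrt{10}$. Also $\mathbb E\|b\|_4^4\le5\sigma^4/r$, and the Efron–Stein inequality gives $\operatorname{Var}\beta\le2\sigma^2/(pr)$. Define
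$$\mathcal G_0=\{1-\hat p_0\le2p\},\qquad\mathcal G=\mathcal G_0\cap\Big\{\beta\ge\frac\sigma4,\ \|b\|_\infty\le\iota\sigma,\ \|b\|\le\frac\sigma{\sqrt\iota},\ \|E\|_F\le\sqrt\iota\,\sigma\Big\}.$$
By the Markov and Chebyshev inequalities, $\Pr(\mathcal G_0^c)\le1/r$, and $\Pr(\mathcal G^c)\le11\iota$ for large $r$.

**Step 4: round two writes a codeword.** All copies of $x_0$ receive the same perturbation $\delta_0$ at $W_1$. On $\mathcal G_0$ we have $\|b\|_1\le3p$. Hence $U_1$ and the round-two contribution of $x_1,\dots,x_r$ both have norm $O(\eta A\rho p)=O(\iota\eta\rho)$. Therefore
$$\|U_2+\eta\delta_0\mu^\top\|_F=O(\iota\eta\rho)\quad\text{on }\mathcal G_0.\tag{9}$$

Now assume $\mathcal G$. By (6), for $\|\delta\|\le\rho$,
$$f_{W_1}(\delta)=-\gamma\Phi(\delta)-\eta A\rho\langle b,\delta^X\rangle+O(\sqrt\iota)\,\eta A\rho^2\beta.$$
Take the point of length $(1-\iota)\rho$ on the write ray of $-\operatorname{sign}b$, together with its $\pi$ from Lemma 8(iii). This is a feasible perturbation. Comparing it with $\delta_0$ gives
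$$-\langle b,\delta_0^X\rangle-\frac{\Phi(\delta_0)}{\iota^2\rho}\ge(1-O(\sqrt\iota))\frac{\rho\beta}{\sqrt2}>0.$$
In particular, $\Phi(\delta_0)\le\iota^2\rho^2\|b\|\le2\iota^2\rho^2$.

Let $u$ be a point of $\mathcal K$ nearest to $(\delta_0^X,\delta_0^Y)$. Its distance is $O(\iota\rho)$ by Lemma 8(ii), and $\|u\|\le\rho$ because $\mathcal K$ is a union of rays. Since $\|b\|\le4\beta/\sqrt\iota$,
$$-\langle b,u^X\rangle\ge(1-O(\sqrt\iota))\rho\beta/\sqrt2.\tag{10}$$
On a read ray, the left side would be at most $\rho\|b\|_\infty\le4\iota\rho\beta$. Hence $u=t(v/\sqrt r,c_v)$ for some $v$ and $t\le\rho/\sqrt2$.

As $-\langle b,v\rangle\le\|b\|_1$, inequality (10) forces
$$t\ge(1-O(\sqrt\iota))\frac\rho{\sqrt2},\qquad\sum_{j:\,v_jb_j>0}|b_j|\le O(\sqrt\iota)\|b\|_1.\tag{11}$$
The first two blocks of $\delta_0$ thus use almost the whole attack budget, and its third block has norm $O(\iota^{1/4}\rho)$. Put $\theta=U_2\mu$. By (9),
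$$\Big\|\theta+\frac{\eta\rho}{\sqrt2}\,(v/\sqrt r,\ c_v,\ 0)\Big\|=O(\iota^{1/4})\eta\rho\quad\text{on }\mathcal G.\tag{12}$$

**Step 5: the final attack reads the codeword.** Define
$$h_j=\max_{\|\delta\|\le\rho}f_{W_2}(x_j+\delta)-\langle\theta,x_j\rangle,\qquad 0\le j\le r.$$
By (6),
$$h_j=\max_{\|\delta\|\le\rho}\big\{\langle\theta,\delta\rangle-\gamma\Phi(x_j+\delta)\big\}+O(\iota)\big(\rho\|U_2\|_F+\eta\rho^2\big).\tag{13}$$
For $j\ge1$ and any $v'$ with $v'_j=1$, the point $\frac\rho{1+\iota^2}(Ae_j,-c_{v'})\in\mathcal K$ has squared distance $\rho^2/(1+\iota^2)$ from $x_j$. Its $\pi$ from Lemma 8(iii) has norm at most $\iota^2\rho$. So there is a feasible $\delta$ with
$$\Phi(x_j+\delta)=0,\qquad\|\delta-\rho(0,-c_{v'},0)\|=O(\iota\rho).\tag{14}$$
Also $\Phi(x_0)=0$. It follows that $|h_j|=O(\eta\rho^2)$ on $\mathcal G_0$, and $|h_j|=O(A\eta\rho^2)$ always.

Assume $\mathcal G$ and let $j\ge1$. If $v_j=1$, take $v'=v$ in (14). Then (12) and (13) give
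$$h_j\ge\eta\rho^2\big(1/\sqrt2-O(\iota^{1/4})\big).$$

If $v_j=-1$, let $\delta$ attain the maximum in (13). Comparison with (14) gives $\gamma\Phi(x_j+\delta)\le2\rho\|\theta\|$, so $\Phi(x_j+\delta)=O(\iota^3\rho^2)$. The first two blocks of $x_j+\delta$ are therefore within $\iota\rho$ of some $u\in\mathcal K$, and $\|u-x_j\|\le(1+\iota)\rho$.

Thus $u_j^X\ge(A-2)\rho$ and $\|u^Y\|\le(1+\iota)\rho$. This excludes all write rays and all read rays with an index other than $j$. So $u=t(Ae_j,-c_{v'})$ with $t\le(1+\iota)\rho$ and $v'_j=1$. In particular, $v'\ne v$, and Lemma 3 gives
$$-\langle c_v,\delta^Y\rangle\le(1-\Delta+O(\iota))\rho,\qquad|\langle v/\sqrt r,\delta^X\rangle|\le(\iota+2/\sqrt r)\rho.$$
By (12) and (13),
$$h_j\le\eta\rho^2\big((1-\Delta)/\sqrt2+O(\iota^{1/4})\big).$$

Put $\bar h=\eta\rho^2(1-\Delta/2)/\sqrt2$. For small $\iota$, the two cases give
$$v_j(h_j-\bar h)\ge\Delta\eta\rho^2/4\quad\text{for all }j\in[r],\text{ on }\mathcal G.\tag{15}$$

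**Step 6: the gap.** The final loss at $x_j$ is $\frac12(1+\langle\theta,x_j\rangle+h_j)^2$. We always have $\|\theta\|=O(A\eta\rho)$ and $|\langle\theta,x_j\rangle+h_j|=O(A^2\eta\rho^2)$. For small $\rho$, the loss is therefore within $\iota\eta\rho^2$ of $\frac12+\langle\theta,x_j\rangle+h_j$.

Using $\sum_{j=0}^rb_j=0$ and $|\sum_jb_j\langle\theta,x_j\rangle|\le A\rho\|\theta\|\|b\|$, we obtain
$$R(W_2)-R_{\mathcal S}(W_2)\ge-\sum_{j\ge1}b_j(h_j-\bar h)-\eta\rho^2\Big(\iota\|b\|_1+O(A^2)(\|b\|+|b_0|)\Big).$$
The first term on the right has the following lower bounds.

- On $\mathcal G$, it is at least $\Delta\eta\rho^2\|b\|_1/5\ge\Delta\eta\rho^2\sigma\sqrt r/20$, by (11) and (15).
- On $\mathcal G_0\setminus\mathcal G$, it is at least $-O(\eta\rho^2)\|b\|_1$.
- Outside $\mathcal G_0$, it is at least $-O(A\eta\rho^2)\|b\|_1$.

Since $\mathbb E\|b\|_1^2\le r\sigma^2$, the Cauchy–Schwarz inequality yields
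$$\varepsilon_{gen}\ge\eta\rho^2\sigma\sqrt r\,\Big(\frac\Delta{40}-O(\sqrt\iota)-O(A^2/\sqrt r)\Big).$$
For small $\iota$ and then large $r$, the bracket is at least $\Delta/80$. ∎

## D Generalization Analysis for Random and Symmetric Initialization

We return to the notation of Appendix B.

**Proof of Theorem 3.** We first show that, for every power of two $r$,
$$\chi_r\lesssim\Lambda^{5/2}/\sqrt r.\tag{16}$$
If $f_0\equiv0$ or $r\ge s$, then $\chi_r=0$.

For random signs, enlarge $\alpha_r$ and $\mathcal V_r$ as follows. Replace $x_i+\Pi\delta$ by an arbitrary $x$ with $\|x\|\le C_0+1$, and replace $\Pi^\perp\delta$ by an arbitrary $e\in\operatorname{range}\Pi^\perp$ with $\|e\|\le1$. The enlarged quantities do not depend on the data, and $\Pi$ does not depend on $\mu$.

Condition on the Gaussian vector $g$ and put $\xi_\tau=\langle\Pi^\perp g,w_\tau\rangle$, where the $w_\tau$ are the columns of $W_0$. The contraction inequality gives
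$$\mathbb E_\mu\sup_x\Big|\sum_\tau\mu_\tau\xi_\tau\varphi'(\langle w_\tau,x\rangle)\Big|\lesssim\mathbb E_\mu\Big|\sum_\tau\mu_\tau\xi_\tau\Big|+\mathbb E_\mu\Big\|\sum_\tau\mu_\tau\xi_\tau w_\tau\Big\|\lesssim\frac{\|\xi\|}{\sqrt s}.$$
Averaging over $g$ gives $\mathbb E_\mu\,\omega(\mathcal V_r)\lesssim1$.

Next, let $\mathcal R(a,b)=\varphi(a+b)-\varphi(a)-\varphi'(a)b$. Then
$$\alpha_r=\sup_{x,e}\Big|\sum_\tau\mu_\tau\mathcal R(a_\tau,b_\tau)\Big|,\qquad a=W_0^\top x,\quad b=W_0^\top e.$$
For scalars, Assumption 1 gives
$$|\mathcal R(a,b)-\mathcal R(a',b')|\lesssim|b||a-a'|+(|b|+|b'|)|b-b'|.$$
By (4), $\|b\|/\sqrt s\lesssim r^{-1/2}$. So two remainder vectors have normalized Euclidean distance at most $Cr^{-1/2}(\|a-a'\|_\infty+\|b-b'\|_\infty)$.

Apply Lemma 2(c) to the seminorm $\|W_0^\top\cdot\|_\infty$. The remainder vectors have a $t/\sqrt r$-cover of log-size $O(\log(2s)/t^2)$. Lemma 2(d), truncated at $t=s^{-1/2}$, then gives $\mathbb E_\mu\alpha_r\lesssim\log^{3/2}(2s)/\sqrt r$. Summing $\sqrt r\,\alpha_r+\omega(\mathcal V_r)$ over the powers of two below $s$ and applying Markov's inequality proves (16) with probability at least $0.99$.

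For $\epsilon\ge\kappa^2/\sqrt s$, use Lemma 7 with a power of two $r\in[k\Lambda^4,2k\Lambda^4]$. For smaller $\epsilon$, use Lemma 6 and $s\le\kappa^4/\epsilon^2$. In both cases,
$$\mathcal H(C\epsilon)\lesssim\Lambda^6\kappa^5/\epsilon^3.$$
Lemma 5 with $\epsilon_0=\min\{1,\kappa^{5/3}N^{-1/3}\}$ completes the proof. ∎
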